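\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bdf}{\mathbf{f}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Minimax Scaling Laws for Self-Supervised Amortized Optimal Control: Three Regimes and the Role of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

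\begin{abstract}
A neural operator can be trained to solve a family of optimal control problems by minimizing its average cost on $n$ sampled tasks. When the tasks lie on an $m$-dimensional manifold, the costs and dynamics are Lipschitz, and the optimal control has H\"older regularity $\beta>1$, Xu, Han and Lai bound the excess cost by $n^{-\beta/(2\beta+m)}$ up to logarithms. Under the same assumptions, we show that empirical cost minimization over a multilevel ReLU architecture attains the strictly larger exponent
\[
\min\Big\{\frac{\beta}{m},\ \frac{2\beta+1}{2m+2},\ 1\Big\}.
\]
Neither convexity nor uniqueness of the optimal control is required. If $m\ge3$ or $\beta\ge3/2$, we prove that no method that learns from the costs of sampled tasks has a larger exponent. Our upper and lower bounds then match up to constants, except for logarithmic factors when $\beta=m/2$ or $m+\frac12\le\beta\le m+1$. The middle regime is caused by the time variable, and it disappears under a growth condition on the cost.
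\end{abstract}

\section{Introduction}

Many applications of optimal control require the same type of problem to be solved repeatedly, with different initial states and environments. Amortized optimization \cite{Amos} moves this work offline by learning a map from tasks to solutions. Xu, Han and Lai \cite{XHL} train such a map without labels, using the control cost itself as the loss. Their main result \cite[Theorem 2]{XHL} is a scaling law: with intrinsic task dimension $m$ and regularity $\beta$, the excess cost of the empirical minimizer is $\widetilde O(n^{-\beta/(2\beta+m)})$, where $\widetilde O$ hides powers of $\log n$. They give no lower bound.

That rate is the one familiar from regression with noisy labels. Amortized training has no such noise, because a single operator minimizes the cost of every task at once. One might therefore expect the rate $n^{-\beta/m}$ of noiseless recovery. There are two obstacles. A task may have many optimal controls, so solving it need not reveal the one that varies regularly with the task. In addition, the control depends on time, so the unknown function has $m+1$ variables.

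In this paper we determine the effect of these obstacles. For $\beta\le m/2$ they do not change the exponent $\beta/m$. For $m/2<\beta<m+\frac12$ the exponent is $(\beta+\frac12)/(m+1)$: time adds one dimension, and integration over time returns half a derivative. For larger $\beta$, rare tasks limit the rate to $1/n$.

\subsection{Problem Setup}

A task is a pair $z=(B,\bx_0)$ consisting of an environment $B$ and an initial state $\bx_0\in\bR^D$. The cost of an open-loop control $\bu\in C([0,T],\bR^q)$ is
\begin{equation}\label{eq:cost}
J(z,\bu)=\int_0^T L_B(t,\bx(t),\bu(t))\,dt+M(\bx(T)),\qquad
\dot\bx=\bdf(t,\bx,\bu),\quad \bx(0)=\bx_0 .
\end{equation}
As in \cite{XHL}, a network receives $B$ through a finite vector of parameters, and we identify $B$ with that vector. Environments lie on a $k$-dimensional manifold $\mM$ and initial states on a $d$-dimensional manifold $\mX$. We write $\mZ=\mM\times\mX$ and $m=d+k\ge1$. A solution operator $\mG^*$ assigns to each $z\in\mZ$ a minimizer $\mG^*(z)=\bu^*(\cdot\,;z)$ of $J(z,\cdot)$. Its regularity is denoted by $\beta=s+\alpha$, with an integer $s\ge1$ and $\alpha\in(0,1]$. Throughout,
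\[
\eta=\min\Big\{\frac{\beta}{m},\ \frac{2\beta+1}{2m+2}\Big\}.
\]
The first entry attains the minimum exactly when $\beta\le m/2$, and $\eta<1$ exactly when $\beta<m+\frac12$.

\paragraph{Major Contributions.}
\begin{itemize}
\item \emph{A faster scaling law.} Empirical cost minimization over a multilevel ReLU class attains the exponent $\min\{\eta,1\}$ for every task distribution (Theorem~\ref{thm:upper}). This improves the exponent of \cite{XHL} for all $m$ and $\beta$. The bound also holds with high probability and allows for optimization error.
\item \emph{A matching lower bound.} If $m\ge3$ or $\beta\ge3/2$, the exponent is optimal among all methods that access the running cost through sampled tasks (Theorem~\ref{thm:lower}).
\item \emph{Extensions.} We also improve the rate for the unstructured network class of \cite{XHL}, and we obtain the exponent $\min\{2\beta/m,1\}$ for costs with quadratic growth (Propositions~\ref{prop:plain} and~\ref{prop:growth}).
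\end{itemize}

\subsection{Structure of the Paper}
Section~\ref{sec:method} describes the training problem and the architecture. Section~\ref{sec:law} states the two theorems, which are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:related} discusses earlier work.

\section{Methodology}\label{sec:method}

We keep the training objective of \cite{XHL} and impose additional structure on the hypothesis class.

\subsection{Amortized Training}
Let $\nu$ be a probability measure on $\mZ$ and let $\Gamma=(z^1,\dots,z^n)$ be an i.i.d.\ sample from $\nu$. The population and empirical risks of an operator $\mG$ are
\[
\mR(\mG)=\bE_{z\sim\nu}J(z,\mG(z)),\qquad \mR_\Gamma(\mG)=\frac1n\sum_{i=1}^nJ(z^i,\mG(z^i)).
\]
For $\zeta\ge0$, a \emph{$\zeta$-minimizer} over a class $\mathscr G$ is a measurable choice $\widehat\mG\in\mathscr G$ with $\mR_\Gamma(\widehat\mG)\le\inf_{\mathscr G}\mR_\Gamma+\zeta$. No optimal controls are used in training.

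\subsection{Multilevel Architecture}
For $j\ge0$, let $V_j$ be the space of continuous functions on $[0,T]$ that are polynomials of degree at most $s$ on each of $2^j$ equal subintervals. These spaces are nested. Let $\varphi_{j,a}$, $0\le a\le s2^j$, be the Lagrange basis of $V_j$ for the nodes $t_{j,a}=aT/(s2^j)$. For each $t$ and $j$, at most $s+1$ of the values $\varphi_{j,a}(t)$ are nonzero, and
\begin{equation}\label{eq:lebesgue}
\sum_a|\varphi_{j,a}(t)|\le C_s .
\end{equation}
We use operators with levels $j=0,\dots,S$ of the form
\begin{equation}\label{eq:arch}
\mG(z)(t)=\sum_{j=0}^{S}\sum_{a=0}^{s2^j}\varphi_{j,a}(t)\,\mathbf b_{j,a}(z).
\end{equation}
Each of the $q$ components of $\mathbf b_{j,a}$ is a ReLU network, which we call a \emph{branch}. Branches of higher level have more weights and smaller outputs. Thus \eqref{eq:arch} is a DeepONet \cite{DeepONet} with a fixed trunk, arranged as a sum of corrections in the spirit of multi-stage networks \cite{WangLai,Mao}. All levels are trained jointly. Section~\ref{sec:plain} shows how to implement it as one ReLU network with input $(t,z)$.

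\section{Scaling Law of Generalization Error}\label{sec:law}

Our assumptions correspond to Assumptions 1--3 of \cite{XHL}. We do not need $\nu$ to be a product measure, and we need no separate bound on the cost. The Euclidean norm is denoted by $|\cdot|$.

\begin{assumption}[Low-dimensional tasks]\label{as:manifold}
$\mM$ and $\mX$ are compact smooth embedded manifolds of positive reach, with coordinates bounded by $E$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
$L$, $M$ and $\bdf$ are continuous. For each fixed $t$ and $B$, they are $\Lambda$-Lipschitz in $(\bx,\bu)$.
\end{assumption}

\begin{assumption}[Regularity of control]\label{as:holder}
There is a solution operator for which every component of $\bu^*$ has norm at most $R$ in the H\"older space $\mathcal H^{s,\alpha}([0,T]\times\mZ)$, defined through a fixed finite atlas as in \cite{CJLZ}.
\end{assumption}

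Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the embedded manifold $\mZ$ and on $q,s,\alpha,R,\Lambda,T$. In particular, they do not depend on $\nu$, $n$ or $S$.

\begin{definition}[Bounded ReLU class \cite{CJLZ,XHL}]
$\mathscr F(R',\kappa,l,p,K)$ is the set of scalar ReLU networks of depth $l$ and width at most $p$ that have at most $K$ nonzero parameters, each bounded by $\kappa$, and whose output is bounded by $R'$ on the input domain.
\end{definition}

\begin{definition}[Multilevel class]\label{def:class}
Fix a large integer $C_0$ and put $R_j=C_02^{-j\beta}$. The class $\mathscr G_S$ consists of the operators \eqref{eq:arch} whose level-$j$ branches belong to $\mathscr B_j$. We consider two choices of $\mathscr B_j$, each with an associated number $A$.
\begin{itemize}
\item[(a)] \emph{All layers trained.} $\mathscr B_j=\mathscr F\big(R_j,\,C_0,\,C_0(j+1),\,C_02^{jm},\,C_0(j+1)2^{jm}\big)$, and $A=(S+1)^3$.
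\item[(b)] \emph{Last layer trained.} $\mathscr B_j=\{b\in W_j:\sup_{\mZ}|b|\le R_j\}$, and $A=1$. Here $W_j$ is the span of at most $C_02^{jm}$ fixed ReLU networks. They are constructed in Lemma~\ref{lem:approx} and depend only on $\mZ$, $\beta$ and $j$.
\end{itemize}
\end{definition}

\begin{theorem}[Generalization error]\label{thm:upper}
Let Assumptions~\ref{as:manifold}--\ref{as:holder} hold, and let $C_0$ be a sufficiently large constant. Define
\[
\varepsilon_n=\begin{cases}
(A/n)^{\beta/m}, & \beta<m/2,\\
(A/n)^{1/2}\log(en), & \beta=m/2,\\
(A/n)^{(2\beta+1)/(2m+2)}, & m/2<\beta<m+\frac12,\\
(A/n)\log^3(en), & m+\frac12\le\beta\le m+1,\\
A/n, & \beta>m+1 .
\end{cases}
\]
For all $\nu$, $n\ge1$ and $S\ge0$, every $\zeta$-minimizer $\widehat\mG$ over $\mathscr G_S$ satisfies
\begin{equation}\label{eq:main}
\bE_\Gamma\big[\mR(\widehat\mG)-\mR(\mG^*)\big]\le C\big(\varepsilon_n+2^{-S\beta}\big)+4\zeta .
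\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the excess risk is at most the right-hand side of \eqref{eq:main} plus $C\log(1/\delta)/n$.
\end{theorem}

With $S=\lceil\beta^{-1}\min\{\eta,1\}\log_2n\rceil$ and $\zeta=0$, the error is $\widetilde O(n^{-\min\{\eta,1\}})$. This exponent always exceeds $\beta/(2\beta+m)$, since it equals $\beta/m$ when $\beta\le m/2$ and is larger than $1/2$ otherwise. For $\beta\le m/2$, the number of tasks that suffices for error $\epsilon$ falls from $\epsilon^{-2-m/\beta}$ to $\epsilon^{-m/\beta}$, up to logarithms. For $m=4$ and $\beta=3$, the exponent rises from $3/10$ to $7/10$. In case (b), adding levels never worsens the bound, however many parameters this introduces.

A lower bound must say what the learner can see. A learner that knows the cost of every task and has unlimited computation needs no samples.

\begin{definition}[Sample-based learner]
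A sample-based learner is a measurable, possibly randomized, rule that returns an operator. It is given $\mZ,\nu,\bdf,M$, the tasks $z^1,\dots,z^n$, and the entire functionals $J(z^i,\cdot)$. It has no other access to $L$.
\end{definition}

This includes minimization of $\mR_\Gamma$ with any architecture and any optimizer. It also includes supervised learning from controls computed by minimizing the functionals $J(z^i,\cdot)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $m\ge3$ or $\beta\ge3/2$. Let $T=1$, $q=k+1$ and $D>d$. Let $\mM$ and $\mX$ satisfy Assumption~\ref{as:manifold} and contain the cubes $[0,1]^k\times\{0\}$ and $[0,1]^d\times\{0\}$, with $\mX\subset\{x_D=0\}$. There are constants $\Lambda,R,c>0$ with the following property. For every $n$ and every sample-based learner $\widehat\mG$, there are a problem satisfying Assumptions~\ref{as:lip} and~\ref{as:holder} and a product measure $\nu$ such that
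\[
\bE\big[\mR(\widehat\mG)-\mR(\mG^*)\big]\ge c\,n^{-\min\{\eta,1\}} .
\]
In this problem $L$ and $\bdf$ are $\Lambda$-Lipschitz in all their arguments, including $t$ and $B$. If $\eta<1$, then $\nu$ is uniform on the product of the two cubes.
\end{theorem}

Together with case (b) of Theorem~\ref{thm:upper}, this determines the minimax risk in the setting of Theorem~\ref{thm:lower}. It does so up to constants when $\beta\notin\{m/2\}\cup[m+\frac12,m+1]$, and up to logarithms otherwise.

\section{Proof of Main Theorem}\label{sec:upper}

Define the \emph{optimality gap}
\[
\Delta_\mG(z)=J(z,\mG(z))-J(z,\mG^*(z))\ge0 .
\]
Write $P$ and $P_n$ for averages under $\nu$ and over $\Gamma$. For every $\mG^\circ\in\mathscr G_S$ we have $P_n\Delta_{\widehat\mG}\le P_n\Delta_{\mG^\circ}+\zeta$. Hence
\begin{equation}\label{eq:decomp}
\mR(\widehat\mG)-\mR(\mG^*)\le
\underbrace{\sup_{\mG\in\mathscr G_S}\big(P\Delta_\mG-4P_n\Delta_\mG\big)}_{\rm I}
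+\underbrace{4\|\Delta_{\mG^\circ}\|_\infty}_{\rm II}+4\zeta .
\end{equation}
Term II is an approximation error. For the statistical error I, nonnegativity of the gap lets us treat each threshold $\gamma$ separately. We then bound the number of tasks that can be shattered at that threshold. The coarse levels of \eqref{eq:arch} are handled by counting, which involves $m+1$ variables. The fine levels are handled by Gaussian widths at fixed times, which involve only $m$ variables. Balancing the two gives $\eta$.

The Gaussian width of a bounded set $U\subset\bR^N$ is $w(U)=\bE\sup_{u\in U}\langle\xi,u\rangle$, where $\xi$ is standard normal. It is translation invariant, additive over Minkowski sums and Cartesian products, and satisfies $w(aU)=|a|w(U)$. We use three standard facts \cite{Vershynin,BLM}.
\begin{itemize}
\item[(W1)] If $F$ is a $\Lambda$-Lipschitz map between Euclidean spaces, then $w(F(U))\le\Lambda w(U)$ (Sudakov--Fernique).
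\item[(W2)] $w(U)\le C\int_0^{\operatorname{diam}U}\sqrt{\log\mN(r,U,|\cdot|)}\,dr$, where $\mN$ is the covering number (Dudley).
\item[(W3)] If $U_1,\dots,U_K$ lie in a ball of radius $r$, then $w(\bigcup_iU_i)\le\max_iw(U_i)+r\sqrt{2\log K}$ (Gaussian concentration).
\end{itemize}
We also use the approximation theorem and the covering lemma of Chen, Jiang, Liao and Zhao \cite{CJLZ}, on which \cite{XHL} relies as well.
\begin{itemize}
\item[(N1)] Let $\epsilon\in(0,1)$. Every function in the unit ball of $\mathcal H^{s,\alpha}(\mZ)$ is uniformly within $\epsilon$ of a ReLU network with depth at most $C\log(e/\epsilon)$, width at most $C\epsilon^{-m/\beta}$, and at most $C\epsilon^{-m/\beta}\log(e/\epsilon)$ nonzero parameters, each bounded by $C$.
\item[(N2)] For inputs with coordinates bounded by $E$, and $r\le1\le\kappa$,
\[
\mN\big(r,\mathscr F(R',\kappa,l,p,K),\|\cdot\|_\infty\big)\le\big(2l^2(pE+2)\kappa^lp^{l+1}/r\big)^K .
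\]
\end{itemize}
In both cases of Definition~\ref{def:class},
\begin{equation}\label{eq:entropy}
\log\mN(\epsilon R_j,\mathscr B_j,\|\cdot\|_\infty)\le CA2^{jm}\log(e/\epsilon),\qquad 0<\epsilon\le1,\quad j\le S .
\end{equation}
In case (a), (N2) gives the bound $C(j+1)2^{jm}\big((j+1)^2+\log(1/\epsilon)\big)$. In case (b), $\mathscr B_j$ is a ball in a normed space, so its covering number is at most $(3/\epsilon)^{\dim W_j}$.

\subsection{Approximation Error Term II}

We start with a stability estimate that is used for both error terms. It says that Gaussian width propagates through the dynamics in the same way as distance. A related time integral of complexities appears in \cite[Appendix B.4]{Vialard}.

\begin{lemma}[Stability of Gaussian width]\label{lem:ode}
Let $z_1,\dots,z_N\in\mZ$ and let $\mathcal C$ be a finite nonempty set of operators. Put $U_t=\{(\mG(z_i)(t))_{i\le N}:\mG\in\mathcal C\}\subset\bR^{Nq}$. With $C_J=\Lambda+\Lambda^2(1+T)e^{\Lambda T}$,
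\begin{equation}\label{eq:width}
w\big(\{(J(z_i,\mG(z_i)))_{i\le N}:\mG\in\mathcal C\}\big)\le C_J\int_0^Tw(U_t)\,dt .
\end{equation}
In particular,
\begin{equation}\label{eq:lip}
|J(z,\bu)-J(z,\tilde\bu)|\le C_J\int_0^T|\bu(t)-\tilde\bu(t)|\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $X_t\subset\bR^{ND}$ be the set of stacked states at time $t$, as $\mG$ ranges over $\mathcal C$. The stacked state--control pairs lie in $X_t\times U_t$, which has width $w(X_t)+w(U_t)$. Applying $\bdf(t,\cdot,\cdot)$ to each of the $N$ pairs is a $\Lambda$-Lipschitz map, and $X_0$ is a single point. Write the ODE in integral form, move the supremum inside the integral, and apply (W1). This gives
\[
w(X_t)\le\Lambda\int_0^t\big(w(X_\tau)+w(U_\tau)\big)\,d\tau .
\]
By Gr\"onwall's inequality, $w(X_t)\le\Lambda e^{\Lambda T}\int_0^Tw(U_\tau)\,d\tau$. The same argument applied to the cost bounds the left side of \eqref{eq:width} by
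\[
\Lambda\int_0^T\big(w(X_t)+w(U_t)\big)\,dt+\Lambda w(X_T),
\]
which proves \eqref{eq:width}. For \eqref{eq:lip}, take $N=1$ and two controls, and use $w(\{a,b\})=|a-b|/\sqrt{2\pi}$.
\end{proof}

By \eqref{eq:lebesgue} and $\sum_jR_j\le C$, the operators in $\mathscr G_S$ are bounded uniformly in $S$. By \eqref{eq:lip}, there is therefore a constant $\bar\gamma$ such that $0\le\Delta_\mG\le\bar\gamma$ for all $\mG\in\mathscr G_S$.

\begin{lemma}[Approximation error]\label{lem:approx}
If $C_0$ is large enough, there is $\mG^\circ\in\mathscr G_S$ with $\|\mG^\circ-\mG^*\|_\infty\le C2^{-S\beta}$. Consequently ${\rm II}\le C2^{-S\beta}$.
\end{lemma}

\begin{proof}
We treat one component $u^*$ of $\bu^*$. The constants in this proof do not depend on $C_0$. We first choose networks $g_{j,a}$ with
\[
\sup_{z\in\mZ}|g_{j,a}(z)-u^*(t_{j,a};z)|\le C2^{-j\beta}.
\]
In case (a), apply (N1) to $u^*(t_{j,a};\cdot)/R$ with $\epsilon=2^{-j\beta-1}$ and rescale.

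In case (b), take a smooth partition of unity subordinate to the atlas. In each chart, approximate the localized function by tensor-product Lagrange interpolation of degree $s$ on a grid of mesh $2^{-j}$. Multiply by a fixed cutoff that is supported in the chart and equals one on the support of the partition function, and sum over charts. The result has error at most $C2^{-j\beta}$. It is a combination of at most $C2^{jm}$ fixed continuous functions, with coefficients bounded by $R$. ReLU networks are dense in $C(\mZ)$, so we may replace each of these functions by a network within $2^{-j(\beta+m)}$ of it. Let $W_j'$ be the span of these networks, and set $W_j=W_j'+W_{j-1}'$ with $W'_{-1}=\{0\}$.

Now put $u_j(t,z)=\sum_a\varphi_{j,a}(t)g_{j,a}(z)$ and $u_{-1}=0$. Interpolation in $V_j$ reproduces polynomials of degree $s$. Taylor's theorem on each subinterval and \eqref{eq:lebesgue} thus give $\|u_j-u^*\|_\infty\le C2^{-j\beta}$. Since $V_{j-1}\subset V_j$,
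\[
u_j-u_{j-1}=\sum_a\varphi_{j,a}b_{j,a},\qquad b_{j,a}=g_{j,a}-u_{j-1}(t_{j,a},\cdot),\qquad \|b_{j,a}\|_\infty\le C2^{-j\beta}.
\]
Each $b_{j,a}$ is a combination, with bounded coefficients, of at most $s+2$ of the networks chosen at levels $j$ and $j-1$. In case (b) it lies in $W_j$. In case (a) it is computed by running these networks in parallel, padded to equal depth with identity layers. So $b_{j,a}\in\mathscr B_j$ when $C_0$ is large. The sum over $j\le S$ telescopes to $u_S$. The bound on II follows from \eqref{eq:lip}.
\end{proof}

\subsection{Statistical Error Term I}

We identify an operator in $\mathscr G_S$ with its list of branches.

\begin{lemma}[Decomposition into cells]\label{lem:cells}
There is a constant $C_1\ge1$ such that, for each $j\ge0$, the class $\mathscr G_S$ splits into at most $\exp(C_1A2^{j(m+1)})$ cells with the following properties.
\begin{itemize}
\item[(i)] Each cell has uniform diameter at most $C2^{-j\beta}$.
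\item[(ii)] For each cell $\mathcal C$, each $t$, and all $z_1,\dots,z_N\in\mZ$,
\[
w\big(\{(\mG(z_r)(t))_{r\le N}:\mG\in\mathcal C\}\big)\le CN\sum_{i\ge j}2^{-i\beta}\min\Big\{1,\sqrt{A2^{im}/N}\Big\}.
\]
\end{itemize}
Moreover, for fixed $t$, the functions $z\mapsto\mG(z)(t)$ split into at most $\exp(CA2^{jm})$ sets of uniform diameter at most $C2^{-j\beta}$.
\end{lemma}

\begin{proof}
For $i\le\min\{j,S\}$, let $\epsilon_i=2^{-(j-i)(\beta+1)}$. Partition $\mathscr B_i$ into pieces, each contained in a ball of radius $\epsilon_iR_i=2^{-(j-i)}R_j$. By \eqref{eq:entropy}, $\exp(CA2^{im}(1+j-i))$ pieces suffice. A cell prescribes one piece for every branch of level at most $j$. Level $i$ has $q(s2^i+1)$ branches, so the logarithm of the number of cells is at most
\[
CA\sum_{i\le j}2^{i(m+1)}(1+j-i)\le C_1A2^{j(m+1)} .
\]
By \eqref{eq:lebesgue}, a cell has diameter at most $C\sum_{i\le j}2^{-(j-i)}R_j+C\sum_{i>j}R_i\le C2^{-j\beta}$. This is (i). At a fixed time, at most $q(s+1)$ branches of each level contribute. Prescribing pieces only for these branches proves the last assertion.

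For (ii), consider a subset of $\mathscr B_i$ contained in a ball of radius $\epsilon R_i$, with $\epsilon\le1$. Its vectors of values at $z_1,\dots,z_N$ have width at most $N\epsilon R_i$. By (W2) and \eqref{eq:entropy}, the width is also at most $C\epsilon R_i\sqrt{NA2^{im}\log(e/\epsilon)}$. It is therefore bounded by
\[
CN\epsilon R_i\sqrt{\log(e/\epsilon)}\,\min\Big\{1,\sqrt{A2^{im}/N}\Big\}.
\]
By additivity of width and \eqref{eq:lebesgue}, it remains to sum this bound over the levels, with $\epsilon=\epsilon_i$ for $i\le j$ and $\epsilon=1$ for $i>j$. Since $\sum_{i\le j}2^{-(j-i)}\sqrt{1+j-i}\le C$, the levels $i\le j$ together contribute at most a constant times the term $i=j$ in (ii).
\end{proof}

Let $\mD$ be a family of functions $\mZ\to[0,\bar\gamma]$. We say that $\mD$ \emph{$\gamma$-shatters} $z_1,\dots,z_N$ if for every $I\subset\{1,\dots,N\}$ some $g\in\mD$ satisfies $g(z_i)>2\gamma$ for $i\in I$ and $g(z_i)\le\gamma$ for $i\notin I$. Let $v(\gamma)$ be the supremum of the sizes of such sets. The exponent $\eta$ arises in the next lemma.

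\begin{lemma}[Shattering bound]\label{lem:shatter}
Suppose that $\{\Delta_\mG:\mG\in\mathscr G_S\}$ $\gamma$-shatters $N\ge1$ tasks. Then $\gamma\le C(A/N)^\eta$ if $\beta\ne m/2$, and $\gamma\le C(A/N)^{1/2}\log(eN)$ if $\beta=m/2$.
\end{lemma}

\begin{proof}
If $N<50C_1A$, the claim follows from $\gamma\le\bar\gamma$. Otherwise, let $j\ge0$ be the largest integer with $C_1A2^{j(m+1)}\le N/50$. For each $I$, choose an operator $\mG_I$ that realizes the corresponding pattern. The map
\[
(y_i)_{i\le N}\longmapsto\Big(\min\big\{\gamma,\ (y_i-J(z_i,\mG^*(z_i))-\gamma)_+\big\}\Big)_{i\le N}
\]
is $1$-Lipschitz and sends the cost vector of $\mG_I$ to $\gamma\one_I$. These images make up the cube $\{0,\gamma\}^N$, which has width $\gamma N/\sqrt{2\pi}$ and lies in a ball of radius $\gamma\sqrt N$.

Group the $\mG_I$ by the cells of Lemma~\ref{lem:cells}. There are at most $e^{N/50}$ groups. By (W1), Lemma~\ref{lem:ode} and Lemma~\ref{lem:cells}(ii), the image of each group has width at most $CN\Sigma$, where
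\[
\Sigma=\sum_{i\ge j}2^{-i\beta}\min\{1,2^{im/2}y^{-1/2}\},\qquad y=N/A\ge1 .
\]
Now (W3) gives $\gamma N/\sqrt{2\pi}\le CN\Sigma+\gamma N/5$, and so $\gamma\le C\Sigma$.

If $\beta<m/2$, the terms of $\Sigma$ decay geometrically on both sides of $2^{im}=y$, so $\Sigma\le Cy^{-\beta/m}$. If $\beta=m/2$, the terms with $2^{im}\le y$ equal $y^{-1/2}$ and the rest decay geometrically, so $\Sigma\le Cy^{-1/2}\log(ey)$. If $\beta>m/2$, we use $2^j\ge cy^{1/(m+1)}$ to obtain
\[
\Sigma\le C2^{-j(\beta-m/2)}y^{-1/2}\le Cy^{-(\beta+1/2)/(m+1)} .\qedhere
\]
\end{proof}

The next two lemmas adapt known arguments to turn this into a bound on term I. Call $h$ a \emph{separation bound} for $\mD$ at level $\gamma$ if the following holds. For any $z_1,\dots,z_{2n}\in\mZ$, there is a set $\mathcal Y\subset\{0,1\}^{2n}$ with $|\mathcal Y|\le e^h$ such that every $g\in\mD$ admits $y\in\mathcal Y$ with
\begin{equation}\label{eq:sandwich}
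\one\{g(z_i)>2\gamma\}\le y_i\le\one\{g(z_i)>\gamma\},\qquad i\le2n .
\end{equation}
The value $h=2n$ always qualifies.

\begin{lemma}[Separation bounds]\label{lem:sep}
\leavevmode
\begin{itemize}
\item[(i)] If $\mD$ is a union of at most $e^h$ sets of uniform diameter at most $\gamma$, then $h$ is a separation bound.
\item[(ii)] If $v=v(\gamma)\le n$, then $2v\log^2(2en/v)$ is a separation bound. For $v=0$ this expression is read as $0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For each set, put $y_i=1$ exactly when some member exceeds $2\gamma$ at $z_i$. In that case every member exceeds $\gamma$ at $z_i$.

(ii) This is the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}. Encode $g$ by the pattern $\pi\in\{0,1,\star\}^{2n}$ with $\pi_i=1$ if $g(z_i)>2\gamma$, $\pi_i=0$ if $g(z_i)\le\gamma$, and $\pi_i=\star$ otherwise. For a set $\mP$ of patterns, let $\operatorname{sh}(\mP)$ count the index sets that $\mP$ shatters, meaning those on which it realizes every binary vector. The empty index set counts if $\mP\ne\emptyset$. Let $\mP_{i,b}=\{\pi\in\mP:\pi_i=b\}$. Then
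\[
\operatorname{sh}(\mP_{i,0})+\operatorname{sh}(\mP_{i,1})\le\operatorname{sh}(\mP).
\]
Indeed, a set $I$ shattered by either subfamily omits $i$ and is shattered by $\mP$. If both subfamilies shatter $I$, then $\mP$ also shatters $I\cup\{i\}$.

Given $\pi$, start with the set $\mP$ of all patterns of $\mD$ and scan $i=1,\dots,2n$. Let $b$ maximize $\operatorname{sh}(\mP_{i,b})$, with ties resolved as $b=0$. If $\pi_i=1-b$, set $y_i=1-b$, replace $\mP$ by $\mP_{i,1-b}$, and call $i$ a correction. Otherwise set $y_i=b$. The vector $y$ satisfies \eqref{eq:sandwich} and is determined by the positions of the corrections.

Each correction at least halves $\operatorname{sh}(\mP)$, while $\pi$ stays in $\mP$. For $v=0$ there are thus no corrections. For $v\ge1$, initially $\operatorname{sh}(\mP)\le(2en/v)^v$, so there are at most $r=\min\{2n,\lfloor v\log_2(2en/v)\rfloor\}$ corrections. Since $r\ge v$, the number of possible vectors is at most $(2en/r)^r\le(2en/v)^r$. Taking logarithms proves (ii).
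\end{proof}

\begin{lemma}[Integration over thresholds]\label{lem:threshold}
Let $\mD$ be a family of measurable functions $\mZ\to[0,\bar\gamma]$ that is separable in the uniform norm. Let $h(\gamma)$ be a measurable choice of separation bounds, and put
\[
X=\sup_{g\in\mD}(Pg-4P_ng),\qquad \mathcal I=6\int_0^{\bar\gamma}\min\{1,h(\gamma)/n\}\,d\gamma .
\]
Then $\bE X\le\mathcal I$, and $X\le\mathcal I+6\bar\gamma\log(1/\delta)/n$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Passing to a dense subfamily does not change $X$, so we take $\mD$ countable. Let
\[
Y_\gamma=\sup_{g\in\mD}\big(P\one\{g>2\gamma\}-2P_n\one\{g>\gamma\}\big).
\]
Let $\tilde z^1,\dots,\tilde z^n$ be an independent copy of the sample. By Jensen's inequality,
\[
\bE e^{nY_\gamma/3}\le\bE\exp\Big(\frac13\sup_{g\in\mD}\sum_{i=1}^n\big(\one\{g(\tilde z^i)>2\gamma\}-2\cdot\one\{g(z^i)>\gamma\}\big)\Big).
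\]
The right side is unchanged if each pair $(z^i,\tilde z^i)$ is swapped independently with probability $1/2$. Condition on the $2n$ points before swapping, and take a set $\mathcal Y$ for them. By \eqref{eq:sandwich}, the exponential is at most $\sum_{y\in\mathcal Y}\prod_ie^{(\tilde y_i-2y_i)/3}$, where $(y_i,\tilde y_i)$ are the entries of $y$ at the $i$th pair after swapping. For fixed $y$ the factors are independent. Each has mean $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. Hence $\bE e^{nY_\gamma/3}\le e^{h(\gamma)}$. Since also $Y_\gamma\le1$,
\[
\bE\exp\big(\tfrac n3(Y_\gamma-\phi(\gamma))\big)\le1,\qquad\phi(\gamma)=3\min\{1,h(\gamma)/n\}.
\]
We have $Pg=2\int_0^{\bar\gamma}P\one\{g>2\gamma\}\,d\gamma$ and $P_ng=\int_0^{\bar\gamma}P_n\one\{g>\gamma\}\,d\gamma$. Therefore $X-\mathcal I\le2\int_0^{\bar\gamma}(Y_\gamma-\phi(\gamma))\,d\gamma$. Jensen's inequality for the uniform measure on $[0,\bar\gamma]$ yields
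\[
\bE\exp\big(n(X-\mathcal I)/(6\bar\gamma)\big)\le1 .
\]
The two claims follow from Jensen's and Markov's inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If $n<A$, then $\varepsilon_n\ge1$ and the claim follows from $\Delta_\mG\le\bar\gamma$. Assume $n\ge A$. The family $\mD=\{\Delta_\mG:\mG\in\mathscr G_S\}$ is totally bounded, by Lemma~\ref{lem:cells}(i) and \eqref{eq:lip}. In view of \eqref{eq:decomp} and Lemmas~\ref{lem:approx} and~\ref{lem:threshold}, it suffices to find separation bounds with $\mathcal I\le C\varepsilon_n$.

Let $\gamma_n=C(A/n)^\eta$, multiplied by $\log(en)$ if $\beta=m/2$. Subsets of shattered sets are shattered. Lemma~\ref{lem:shatter} with $N=\min\{v(\gamma),n\}$ therefore gives
\[
\min\{1,v(\gamma)/n\}\le x(\gamma):=\min\{1,(\gamma_n/\gamma)^{1/\eta}\}.
\]

\emph{Case $\beta<m+\frac12$.} Fix $\tau\in(\eta,1)$. On $(0,1]$ we have $x\log^2(2e/x)\le Cx^\tau$. By Lemma~\ref{lem:sep}(ii), or by the trivial bound when $v(\gamma)>n$, we may take $h(\gamma)=Cn\,x(\gamma)^\tau$. Since $\tau/\eta>1$,
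\[
\mathcal I\le C\int_0^\infty\min\{1,(\gamma_n/\gamma)^{\tau/\eta}\}\,d\gamma\le C\gamma_n\le C\varepsilon_n .
\]

\emph{Case $m+\frac12\le\beta\le m+1$.} In the same way we may take $h(\gamma)=Cn\,x(\gamma)\log^2(en)$. Since $\eta\ge1$, we have $x(\gamma)\le\min\{1,CA/(n\gamma)\}$ on $(0,\bar\gamma]$. Integration gives $\mathcal I\le C(A/n)\log^3(en)$.

\emph{Case $\beta>m+1$.} By Lemma~\ref{lem:cells}(i) and \eqref{eq:lip}, the gaps within a cell differ by at most $C2^{-j\beta}$. Choose the least $j\ge0$ for which this is at most $\gamma$. Lemma~\ref{lem:sep}(i) then gives $h(\gamma)=CA\gamma^{-(m+1)/\beta}$ on $(0,\bar\gamma]$. This function is integrable, so $\mathcal I\le CA/n$.
\end{proof}

\section{Proof of Lower Bound}\label{sec:lower}

In the hard problems, the controller must steer one coordinate of the state to a target that depends on the task. A regular control reaches the target, but so do many other controls. Each training task therefore reveals only one time average of the regular control. We arrange for nearby tasks to involve independent averages, using a classical fact of Kashin type \cite{Kashin}.

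\begin{lemma}\label{lem:kashin}
There is an absolute integer $C_2$ with the following property. For each $N\ge1$ and $N'=C_2N$, there is $\Phi\in\{\pm1\}^{N\times N'}$ such that every $\epsilon\in\{\pm1\}^N$ admits $\sigma\in[-1,1]^{N'}$ with $\Phi\sigma/N'=\epsilon/(4\sqrt N)$.
\end{lemma}

\begin{proof}
Take independent uniform signs as entries, and let $\|a\|_\Phi=\|\Phi^\top a\|_1/N'$. For a unit vector $a$, this is an average of $N'$ independent copies of a variable $Z\ge0$ with $\bE Z^2=1$ and $\bE Z^4\le3$. Thus $3^{-1/2}\le\bE Z\le1$. As $Z$ is sub-Gaussian with an absolute constant, $\|a\|_\Phi\in[\frac12,\frac32]$ except with probability $2e^{-cN'}$.

For large $C_2$, some $\Phi$ satisfies this on a $\frac18$-net of the sphere of size at most $17^N$. On the whole sphere, $\|\cdot\|_\Phi$ is then at most $\frac{12}7$ and at least $\frac12-\frac18\cdot\frac{12}7>\frac14$. Now $\|\cdot\|_\Phi$ is the support function of the compact convex set $\Phi[-1,1]^{N'}/N'$. This set therefore contains the ball of radius $\frac14$.
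\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: bump functions.} Let $H,G\ge1$ be integers with
\begin{equation}\label{eq:HG}
N:=G^m\le H,\qquad G\le H^{\beta-1},
\end{equation}
and put $r=H^{-\beta}$. Take $\Phi$ and $N'$ from Lemma~\ref{lem:kashin}. Divide $[0,1]^m$ into cubes $Q$ of side $1/H$. Divide each $Q$ into subcubes $Q_1,\dots,Q_N$ of side $1/(HG)$. Divide $[0,\frac12]$ into $N'$ equal intervals.

Fix a smooth $\psi:\bR\to[0,1]$ that has compact support in $(0,1)$ and equals one on $[\frac18,\frac78]$. Let $\psi_p$ be its rescaling to the $p$th time interval. Let $\Psi_Q$ and $\Psi_{Q_a}$ be the rescalings of $\psi^{\otimes m}$ to $Q$ and $Q_a$. For an array of signs $\epsilon=(\epsilon_{Q,a})$, let $\sigma_Q$ be the vector that Lemma~\ref{lem:kashin} assigns to $(\epsilon_{Q,a})_{a\le N}$. For $\omega\in\bR^m$ and $v\in\bR$, define
\begin{align*}
F(t,\omega,v)&=\max\{-r,\min\{v,r\}\}\sum_{Q,a,p}\Phi_{a,p}\,\Psi_{Q_a}(\omega)\,\psi_p(t),\\
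v_\epsilon(t,\omega)&=r\sum_{Q,p}\sigma_{Q,p}\,\Psi_Q(\omega)\,\psi_p(t),\qquad
y_\epsilon(\omega)=\int_0^1F(t,\omega,v_\epsilon(t,\omega))\,dt .
\end{align*}
The summands in each sum have disjoint supports, so $|v_\epsilon|\le r$. Since $\int\psi_p^2=\|\psi\|_2^2/(2N')$,
\begin{equation}\label{eq:target}
y_\epsilon(\omega)=\gamma\,\epsilon_{Q,a}\Psi_Q(\omega)\Psi_{Q_a}(\omega)\quad\text{for }\omega\in Q_a,\qquad
\gamma=\frac{\|\psi\|_2^2}{8}\,H^{-\beta}N^{-1/2}.
\end{equation}

\emph{Step 2: the control problem.} Let $B'$ be the first $k$ coordinates of $B$, and $\bx'$ the first $d$ coordinates of $\bx$. Write $\bu=(v,\bu')\in\bR\times\bR^k$ and $\omega(z)=(B',\bx_0')$. Take $M=0$ and
\begin{gather*}
\dot x_i=0\quad(i<D),\qquad \dot x_D=F\big(t,(\bu',\bx'),v\big),\\
L_B(t,\bx,\bu)=8(t-\tfrac12)_+\min\{1,|x_D-y_\epsilon(B',\bx')|\}.
\end{gather*}
The dynamics depend on neither $B$ nor $\epsilon$. Along every trajectory, $x_D$ starts at zero, is constant after time $\frac12$, and satisfies $|x_D|\le\frac12$. Also $|y_\epsilon|\le\frac12$. Hence
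\begin{equation}\label{eq:hardcost}
J(z,\bu)=|x_D(1)-y_\epsilon(\omega(z))| .
\end{equation}
The control $\bu^*(t;z)=(v_\epsilon(t,\omega(z)),B')$ has cost zero, so it is optimal for every $z\in\mZ$.

We check the assumptions. The function $F$ is $1$-Lipschitz in $v$. By \eqref{eq:HG},
\[
|\partial_tF|\le CrN'\le C,\qquad |\nabla_\omega F|+|\nabla y_\epsilon|\le CrHG\le C .
\]
So $\bdf$ and $L$ are Lipschitz in all arguments, uniformly in $H$, $G$ and $\epsilon$. Since $N'\le C_2H$, the derivatives of $v_\epsilon$ of order $i\le s+1$ are bounded by $CH^{i-\beta}$. Those of order at most $s$ are thus bounded. Over a distance $\ell$, those of order $s$ change by at most $C\min\{H^{-\alpha},H^{1-\alpha}\ell\}\le C\ell^\alpha$. Restricting to $[0,1]\times\mZ$ gives Assumption~\ref{as:holder} with a uniform $R$.

\emph{Step 3: averaging over signs.} Let $\nu$ be uniform on the product of the two cubes, so that $\omega(z)$ is uniform on $[0,1]^m$. Draw the signs independently and uniformly, and suppose that $(HG)^m\ge2n$. By \eqref{eq:target} and \eqref{eq:hardcost}, the functional $J(z^i,\cdot)$ depends only on the sign of the subcube that contains $\omega(z^i)$.

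Fix a test task with $\omega\in Q_a$. With probability at least $\frac12$, no training task falls in $Q_a$. On this event, the value $x_D(1)$ produced by the learned control is independent of $\epsilon_{Q,a}$. By the triangle inequality, its expected cost is then at least $\gamma\Psi_Q(\omega)\Psi_{Q_a}(\omega)$. In each coordinate of $\omega$, both bump factors equal one on a set of measure at least $\frac12$. Integrating over $\omega$ shows that, for some $\epsilon$,
\begin{equation}\label{eq:bayes}
\bE[\mR(\widehat\mG)-\mR(\mG^*)]\ge2^{-m-1}\gamma\ge cH^{-\beta}G^{-m/2}.
\end{equation}

\emph{Step 4: choice of scales.} If $\beta\le m/2$, take $G=1$ and $H=\lceil(2n)^{1/m}\rceil$. Then \eqref{eq:bayes} gives $cn^{-\beta/m}$.

If $m/2<\beta<m+\frac12$, the hypothesis of the theorem implies $m\ge2$ and $\beta\ge\frac32$, so $m(\beta-1)\ge1$. Take $G=\lceil(2n)^{1/(m(m+1))}\rceil$ and $H=G^m$. Then \eqref{eq:HG} holds and $(HG)^m\ge2n$. The bound \eqref{eq:bayes} becomes $cH^{-\beta-1/2}\ge cn^{-(2\beta+1)/(2m+2)}$.

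If $\beta\ge m+\frac12$, take $H=G=1$, so that $\gamma$ is a constant. Change $\nu$ to give mass $1/(2n)$ to $\omega=(\frac12,\dots,\frac12)$ and the remaining mass to $\omega=(0,\frac12,\dots,\frac12)$. This is a product measure. The targets at the two points are $\pm\gamma$ and $0$. With probability at least $\frac12$ the first point is not sampled, and the argument of Step 3 gives the bound $\gamma/(4n)$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Standard ReLU Networks}\label{sec:plain}

The class $\mathscr G(q,R',\kappa,l,p,K)$ of \cite{XHL} consists of operators whose $q$ components lie in $\mathscr F(R',\kappa,l,p,K)$, with input $(t,z)$. Case (a) of our architecture can be placed inside such a class, as follows.

A product of two bounded numbers can be computed to accuracy $\epsilon$ by a ReLU network with bounded weights and with size and depth $O(\log(1/\epsilon))$ \cite[Proposition 3]{Yarotsky}. Each $\varphi_{j,a}$ is a polynomial of degree at most $s$, with bounded coefficients, in two clipped translates of $2^jt/T$. The factor $2^j$ takes $j$ layers with bounded weights. Let $S=O(\log n)$, and replace all these products, and those in \eqref{eq:arch}, by fixed subnetworks of accuracy $c2^{-S}/n$. We obtain a network with depth $O(\log n)$ and $\widetilde O(2^{S(m+1)})$ bounded weights. It is uniformly within $1/n$ of \eqref{eq:arch} for every choice of branches. By \eqref{eq:lip}, minimizing over these networks changes $\zeta$ and the risk by at most $C/n$. Thus Theorem~\ref{thm:upper} also holds for a subclass of the networks in \cite{XHL}.

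Part of the improvement survives without any multilevel constraint.

\begin{proposition}\label{prop:plain}
Let Assumptions~\ref{as:manifold}--\ref{as:holder} hold. There are constants $R',\kappa$ and sizes $l=O(\log n)$ and $p,K=\widetilde O(n^{(m+1)/(\beta+m+1)})$ for which every empirical minimizer over $\mathscr G(q,R',\kappa,l,p,K)$ has expected excess risk $\widetilde O(n^{-\beta/(\beta+m+1)})$.
\end{proposition}

\begin{proof}
Take $2^S\asymp n^{1/(\beta+m+1)}$. By Lemma~\ref{lem:approx} and the construction above, the class contains an operator whose gap is at most $C(2^{-S\beta}+1/n)$. All gaps are bounded by a constant $\bar\gamma$. By (N2), \eqref{eq:lip} and Lemma~\ref{lem:sep}(i), we may take $h(\gamma)=\widetilde O(K)\log(e\bar\gamma/\gamma)$. Lemma~\ref{lem:threshold} and the decomposition \eqref{eq:decomp} for this class give the bound $\widetilde O(2^{-S\beta}+K/n)$.
\end{proof}

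Since $\beta>1$, this exponent also exceeds $\beta/(2\beta+m)$.

Our networks use about $\epsilon^{-(m+1)/\beta}$ weights to reach error $\epsilon$. The count $\epsilon^{-m/\beta}$ in \cite{XHL} leaves out the time input, and the larger count is necessary. To see this, take $q=1$, $\bdf=0$, $M=0$ and $L_B=|u-v(t,B',\bx')|$, with $\nu$ uniform as in Section~\ref{sec:lower}. The excess risk is then the $L^1$ distance to $v$. A H\"older ball in $m+1$ variables has $L^1$ entropy of order $\epsilon^{-(m+1)/\beta}$ \cite{Clements}. By (N2), a class with polylogarithmic depth, polynomial width and bounded weights that approximates every such $v$ needs $K\ge\epsilon^{-(m+1)/\beta}$, up to logarithms.

\subsection{Costs with a Growth Condition}

When the cost identifies the optimal control, the middle regime disappears.

\begin{proposition}\label{prop:growth}
Let Assumptions~\ref{as:manifold} and~\ref{as:holder} hold. Suppose that for some $\lambda\ge1$ and $c_1,c_2>0$, all $z\in\mZ$ and $\mG\in\mathscr G_S$ satisfy
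\[
c_1\int_0^T|\mG(z)(t)-\bu^*(t;z)|^\lambda dt\le\Delta_\mG(z)\le c_2\int_0^T|\mG(z)(t)-\bu^*(t;z)|^\lambda dt .
\]
Let $\varepsilon_n'=(A/n)^{\min\{\lambda\beta/m,1\}}$, multiplied by $\log(en)$ if $\lambda\beta=m$. Then every $\zeta$-minimizer over $\mathscr G_S$ has expected excess risk at most $C(\varepsilon_n'+2^{-\lambda S\beta}+\zeta)$, where $C$ also depends on $\lambda,c_1,c_2$.
\end{proposition}

\begin{proof}
Fix $t$ and consider the bounded functions $g(z)=|\mG(z)(t)-\bu^*(t;z)|^\lambda$. By the last assertion of Lemma~\ref{lem:cells}, the functions $g^{1/\lambda}$ split into at most $\exp(CA\gamma^{-m/(\lambda\beta)})$ sets of diameter at most $(2^{1/\lambda}-1)\gamma^{1/\lambda}$. If $g(z)>2\gamma$ for one member of a set, then $g(z)>\gamma$ for all its members. As in Lemma~\ref{lem:sep}(i), $CA\gamma^{-m/(\lambda\beta)}$ is a separation bound. By Lemma~\ref{lem:threshold}, $X_t=\sup_g(Pg-4P_ng)$ satisfies $\bE X_t\le C\varepsilon_n'$. Integration in $t$ gives
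\[
P\Delta_{\widehat\mG}\le\frac{4c_2}{c_1}P_n\Delta_{\widehat\mG}+c_2\int_0^TX_t\,dt .
\]
Finally, the uniform estimate of Lemma~\ref{lem:approx} gives $P_n\Delta_{\widehat\mG}\le C2^{-\lambda S\beta}+\zeta$.
\end{proof}

Linear--quadratic problems satisfy the growth condition with $\lambda=2$ if their coefficients are bounded, their state weights are positive semidefinite, and their control weight is uniformly positive definite. Under Assumption~\ref{as:holder}, they are learned with exponent $\min\{2\beta/m,1\}$.

\section{Related Works}\label{sec:related}

\textbf{Amortized control and optimization.}
The formulation and assumptions come from Xu, Han and Lai \cite{XHL}, whose theorem is the closest earlier result known to us. Their proof uses a global Rademacher bound, which cannot give a rate faster than $n^{-1/2}$. Gao, Zhou and Lai \cite{GZL} apply self-supervised operator learning to stochastic mean-field control. Pan et al.\ \cite{Pan} bound the number of stored solutions needed to warm-start convex parametric problems, with tight bounds in the strongly convex case. Our two theorems concern nonconvex costs and higher regularity.

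\medskip\noindent
\textbf{Learning and approximation theory.}
Our analysis is connected with several lines of work.
\begin{itemize}
\item \textbf{Noiseless regression.} The exponent $\beta/m$ is known for recovery of a smooth function from exact values at random points \cite{KK,KS}. For realizable regression, bounds of the form $\gamma+\dim_\gamma/n$, with a scale-sensitive dimension $\dim_\gamma$, appear in \cite{Attias,AdenAli}. An integral over scales is used for online realizable regression in \cite{DMM}. Lemma~\ref{lem:threshold} combines such an integral with classical symmetrization, and Lemma~\ref{lem:sep}(ii) is taken from \cite{AHHM}.
\item \textbf{Complexity of ODE models.} Generalization bounds for neural ODEs are given in \cite{Vialard,Marion,HR}. The additional step needed here is Lemma~\ref{lem:shatter}, which applies a width estimate only inside cells obtained by counting the coarse levels.
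\item \textbf{Parametric integration.} The two exponents in $\eta$, and the transition at $\beta=m/2$, also occur in the Monte Carlo complexity of integrals that depend on a parameter. Heinrich and Sindambiwe \cite{HS} determined that complexity with a multilevel method. Their algorithms choose points at which to evaluate a smooth integrand. Here the data are cost functionals of random tasks, and the dynamics are nonlinear and only Lipschitz.
\end{itemize}

\section{Conclusion}

Under the assumptions of \cite{XHL}, self-supervised amortized control attains the exponent $\min\{\beta/m,(2\beta+1)/(2m+2),1\}$. This exponent is optimal for sample-based learners whenever $m\ge3$ or $\beta\ge3/2$. We have not determined the logarithmic factors at $\beta=m/2$ and for $m+\frac12\le\beta\le m+1$, nor whether the exponent is optimal when $m\le2$ and $\beta<3/2$. The bounds without logarithms use fixed hidden layers, and training all layers costs a polylogarithmic factor in our analysis. As in \cite{XHL}, the results concern minimizers of the empirical cost. They account for a given optimization error but do not show that gradient descent makes it small.

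\end{document}
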